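# A note on risk aversion and experimentation without dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Keller, Novák and Willems (2019) show that, in the exponential two-armed bandit, greater risk aversion raises the cut-off belief if the risky arm pays the larger lump-sum, and lowers it if the risky arm pays the smaller one. This note gives a short, self-contained proof under their assumptions: a zero payoff has zero utility, the safe arm ranks strictly between a good and a bad risky arm, and the increase in risk aversion is strict. One integration by parts lets us maximize the payoff date by date, and one normalization then orders the cut-offs. The proof uses no Bellman equation, differential equation, smooth pasting or index theorem.

*JEL classification:* D81; D83

*Keywords:* Experimentation; Exponential bandit; Risk aversion

## 1. Introduction

This note revisits the effect of risk aversion on a decision maker who divides his time between a safe arm and a risky arm of unknown quality.

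One might expect more risk aversion to mean less experimentation, and Chancelier et al. (2009) give conditions under which it does. Keller, Novák and Willems (2019, henceforth 'KNW') show that the opposite happens in the exponential bandit of Keller et al. (2005) when a good risky arm pays small but sufficiently frequent lump-sums. Their Proposition 1 settles the direction of the effect in every case.

KNW derive a Bellman equation, solve the resulting differential equation, and find the cut-off belief by value matching and smooth pasting. They then sign the difference between two cut-offs with a lemma on ratios of utility functions.

Below, we prove the whole proposition directly from the objective function. The payoff is a discounted average of a single-peaked function of the time spent experimenting so far. The decision maker should therefore move to the peak as fast as he can and stay there. Once utility is measured in units of the safe lump-sum, comparing two decision makers amounts to noting that a concave function which fixes 0 and 1 lies above the diagonal between these points and below it afterwards.

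The result and the cut-off formula are due to KNW, who build on Keller et al. (2005), and our tools have precedents too. The closest in method is Bonatti and Hörner (2011), who work with effort paths conditional on no success and integrate payoffs by parts in a model of teams. Front-loading an activity whose returns decline is the logic of the deteriorating case in Gittins (1979). Comparing suitably normalized utility functions goes back to Pratt (1964). The contribution here is to combine these ideas into a complete proof that needs no result from control or bandit theory.

## 2. The bandit problem for a given utility function

Time is continuous and is discounted at rate $r>0$. At each date, a decision maker ('DM') uses either the safe arm $S$ ($k_t=0$) or the risky arm $R$ ($k_t=1$). Arm $S$ pays lump-sums $s>0$ at Poisson rate 1. Arm $R$ pays lump-sums $h>0$ at Poisson rate $\lambda>0$ if it is good ($\theta=1$), and nothing if it is bad ($\theta=0$). The prior probability of a good arm is $p\in(0,1)$. Basing his actions on past observations, the DM maximizes¹

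$$\mathbb E\int_0^\infty re^{-rt}\big[(1-k_t)\,u(s)+k_t\,\theta\lambda u(h)\big]\,dt .$$

As in KNW, the utility function satisfies:

**Assumption 1.** $0=u(0)<u(s)<\lambda u(h)$.

Dividing $u$ by $u(s)$ changes no decision, so let $u(s)=1$. Relative to $S$, using $R$ then loses a flow of 1 if the arm is bad, and gains a flow of

$$g=\lambda u(h)-1>0$$

if it is good.

The first lump-sum from $R$ reveals that the arm is good, and from then on $R$ is strictly better at every date. It remains to choose a *plan*: a measurable function $k_t$ giving the action at date $t$ if $R$ has not yet paid.² Let $x_t=\int_0^t k_\tau\,d\tau$, so that $0\le x_t\le t$.

A good arm has not paid by date $t$ with probability $e^{-\lambda x_t}$. The date of its first payment thus has density $\lambda k_te^{-\lambda x_t}$, and the gains from that date onward are worth $ge^{-rt}$. Hence the plan's advantage over always using $S$ is

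$$W=\int_0^\infty e^{-rt}k_t\Big[\underbrace{p\,rg\,e^{-\lambda x_t}}_{\text{good, before success}}+\underbrace{p\,\lambda g\,e^{-\lambda x_t}}_{\text{good, after success}}-\underbrace{(1-p)\,r}_{\text{bad}}\Big]dt .$$

Call the bracket $m(x_t)$, and let $M(x)=\int_0^x m(y)\,dy$. Since $k_t\,m(x_t)$ is the time derivative of $M(x_t)$, integration by parts gives³

$$W=\int_0^\infty re^{-rt}M(x_t)\,dt. \tag{1}$$

The function $m$ is strictly decreasing and eventually negative. So $M$ rises strictly up to some $T\ge0$ and falls strictly afterwards, and its unique maximizer on $[0,t]$ is $\min\{t,T\}$. The plan that uses $R$ until date $T$ and $S$ thereafter has $x_t=\min\{t,T\}$. It maximizes the integrand of (1) at every date, and is therefore optimal. Any other path $x_t$ differs from it on an interval, by continuity, and does strictly worse.

The DM thus uses $R$ exactly as long as $m(x_t)>0$. By Bayes' rule, his odds on a good arm in the absence of a success are $pe^{-\lambda x_t}/(1-p)$. So $m(x_t)>0$ says that his belief exceeds the cut-off $p^*$ given by

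$$\frac{p^*}{1-p^*}=\frac{r}{r+\lambda}\cdot\frac{1}{\lambda u(h)-1}. \tag{2}$$

In particular, $p^*$ is strictly decreasing in the normalized utility $u(h)$.

---

¹ KNW write the posterior belief $p_t$ in place of $\theta$. The two objectives agree by iterated expectations.

² Private randomization and the Poisson clock of the safe arm are independent of the risky arm. Conditional on them, any strategy follows a plan until $R$ first pays, so using them merely mixes over plans. We identify plans that agree almost everywhere.

³ As $m$ is bounded, $t\mapsto M(x_t)$ is Lipschitz. It vanishes at $t=0$, so both boundary terms are zero.

## 3. The effect of greater risk aversion

Consider two DMs who both satisfy Assumption 1. Let $u_1$ be strictly increasing, and let $\mathrm{DM}_2$ be the more risk averse: $u_2=\varphi\circ u_1$, where $\varphi$ is increasing and concave with $\varphi(0)=0$. KNW take $\varphi$ to be strictly concave on an interval containing the origin. We need only the weaker condition that $\varphi$ is not linear on $[0,u_1(\max\{h,s\})]$.

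Normalize $u_1(s)=u_2(s)=1$. This rescales the axes of $\varphi$ and preserves all these properties. The concave function $\varphi(y)-y$ now vanishes at 0 and at 1, so it is non-negative between these points and non-positive beyond them. If $h\ne s$, it cannot also vanish at $y=u_1(h)$: a concave function with three zeros vanishes between the outer two, which would make $\varphi$ linear there. Evaluating it at $u_1(h)$, we get

$$\operatorname{sgn}\big(u_2(h)-u_1(h)\big)=\operatorname{sgn}\big(1-u_1(h)\big)=\operatorname{sgn}(s-h). \tag{3}$$

By (2), the DM with the larger $u_i(h)$ has the lower cut-off. This proves the result of KNW:

**Proposition 1.** *Under the assumptions of this section, the optimal cut-off beliefs satisfy: (a) $p_2^*>p_1^*$ if $h>s$; (b) $p_2^*<p_1^*$ if $h<s$; (c) $p_2^*=p_1^*$ if $h=s$.*

The condition on $\varphi$ cannot be weakened in parts (a) and (b). If $\varphi$ is linear on $[0,u_1(\max\{h,s\})]$, the normalized utilities agree at $h$ and the cut-offs coincide.

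The intuition is that a more risk-averse DM values the larger lump-sum less, relative to the smaller one. He therefore leans towards whichever arm pays the smaller lump-sum. For an instance of part (b), take $s=1$, $h=1/4$ and $\lambda=r=8$. Then $u_1(x)=x$ gives $p_1^*=1/3$, whereas $u_2(x)=\sqrt x$ gives $p_2^*=1/7$.

## 4. Discussion

The substantial step in Proposition 1 is to show that the cut-off (2) is optimal among all strategies. The route taken by KNW, as by Keller et al. (2005) and Cohen and Solan (2013), constructs the value function, and rests on a verification argument or on the validity of smooth pasting.

A familiar shortcut is to optimize over the date at which the DM gives up on $R$, or to compute the Gittins index. This yields the formula quickly, but it needs a separate theorem to exclude strategies that pause and later resume. Such theorems have been proved by interchange arguments (Berry and Fristedt, 1985) and by time changes (El Karoui and Karatzas, 1994); Fryer and Harms (2018, Section 2.3) review these methods. Identity (1) removes that step. Because it holds for every plan, it gives existence, uniqueness, the cut-off form and the cut-off itself at once.

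The proof also separates the role of learning from that of risk aversion. A DM who ignored learning would use $R$ when $pg>1-p$, that is, at odds above $1/g$. By (2), learning multiplies this threshold by $r/(r+\lambda)$, whatever the utility function. So the reversal in part (b) is already present for myopic DMs, and learning leaves the ratio of the two cut-off odds unchanged. Its source is the taste for small and frequent payoffs that KNW describe.

KNW also give a version of the proposition for an infinitesimal increase in risk aversion, and remark that it survives when a bad arm sometimes pays. Appendices A and B treat these two variants. Neither is needed for Proposition 1.

## Appendix A. An infinitesimal increase in risk aversion

Let $u$ be twice differentiable, with $u(0)=0$ and $u'>0$. Raising its absolute risk aversion by $\epsilon$ gives, up to scale,

$$u(x;\epsilon)=\int_0^x e^{-\epsilon y}u'(y)\,dy .$$

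Write $p^*(\epsilon)$ for the associated cut-off. The following argument restates the computation in Appendix B of KNW in terms of means.

**Lemma 1.** *At any $\epsilon$ for which $u(\cdot\,;\epsilon)$ satisfies Assumption 1, $dp^*/d\epsilon$ has the sign of $h-s$.*

**Proof.** For $x>0$, let $\mu(x)$ be the mean of $y$ on $[0,x]$ under the weight $e^{-\epsilon y}u'(y)$. It is strictly increasing in $x$, because raising $x$ adds weight only above the current mean. Differentiating under the integral gives $\partial_\epsilon\log u(x;\epsilon)=-\mu(x)$, so

$$\partial_\epsilon\log\frac{u(h;\epsilon)}{u(s;\epsilon)}=\mu(s)-\mu(h).$$

This has the sign of $s-h$. The ratio on the left is the normalized utility of $h$, with respect to which $p^*$ has a strictly negative derivative by (2). □

## Appendix B. Inconclusive lump-sums

As in Keller and Rady (2010), let $R$ pay at rate $\lambda_H$ if good and at rate $\lambda_L$ if bad, with $\lambda_H>\lambda_L\ge0$. We keep $u(0)=0$ and $u(s)=1$, and replace Assumption 1 by:

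**Assumption B1.** $\lambda_Lu(h)<1<\lambda_Hu(h)$.

Here the cut-off $p^*$ means the largest prior at which always using $S$ is optimal. We can order these cut-offs without solving the model. Following Guo (2016), we summarize a strategy by its discounted use of $R$ in each state.

**Lemma 2.** *There is a constant $c\in(0,1]$, independent of $u$, such that under Assumption B1*

$$\frac{p^*}{1-p^*}=c\cdot\frac{1-\lambda_Lu(h)}{\lambda_Hu(h)-1}.$$

**Proof.** View a strategy as a rule mapping observed histories to actions. Let $G$ and $B$ be the expectations of $\int_0^\infty re^{-rt}k_t\,dt$ given a good and a bad arm, respectively. They depend on neither $p$ nor $u$. The strategy's advantage over always using $S$ is

$$p\,[\lambda_Hu(h)-1]\,G-(1-p)\,[1-\lambda_Lu(h)]\,B .$$

Requiring this to be non-positive for all strategies gives the formula, with $c$ the infimum of $B/G$ over strategies with $G>0$. Always using $R$ shows that $c\le1$.

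To see that $c>0$, build the good arm's clock by adding to the bad arm's clock an independent Poisson process $N$ of rate $\Delta=\lambda_H-\lambda_L$. Let $k^0_t$ be the actions taken when the arm is bad, which are independent of $N$. Let $\tau$ be the first jump of $N$ at which $k^0_t=1$. Observations, and hence actions, agree in the two states before $\tau$. Therefore

$$G\le B+\mathbb E\,e^{-r\tau}\le B+\mathbb E\int_0^\infty e^{-rt}k^0_t\,dN_t=\Big(1+\frac{\Delta}{r}\Big)B,$$

and $c\ge r/(r+\Delta)$. □

The cut-off is again strictly decreasing in $u(h)$. By (3), the ordering in Proposition 1 therefore holds for two DMs who are related as in Section 3 and both satisfy Assumption B1.

## References

Berry, D.A., Fristedt, B., 1985. Bandit Problems: Sequential Allocation of Experiments. Chapman and Hall, London.

Bonatti, A., Hörner, J., 2011. Collaborating. Am. Econ. Rev. 101 (2), 632–663.

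Chancelier, J.P., De Lara, M., De Palma, A., 2009. Risk aversion in expected intertemporal discounted utilities bandit problems. Theory Decis. 67 (4), 433–440.

Cohen, A., Solan, E., 2013. Bandit problems with Lévy processes. Math. Oper. Res. 38 (1), 92–107.

El Karoui, N., Karatzas, I., 1994. Dynamic allocation problems in continuous time. Ann. Appl. Probab. 4 (2), 255–286.

Fryer, R., Harms, P., 2018. Two-armed restless bandits with imperfect information: stochastic control and indexability. Math. Oper. Res. 43 (2), 399–427. Section numbers refer to arXiv:1506.07291.

Gittins, J.C., 1979. Bandit processes and dynamic allocation indices. J. R. Stat. Soc. B 41 (2), 148–177.

Guo, Y., 2016. Dynamic delegation of experimentation. Am. Econ. Rev. 106 (8), 1969–2008.

Keller, G., Novák, V., Willems, T., 2019. A note on optimal experimentation under risk aversion. J. Econ. Theory 179, 476–487.

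Keller, G., Rady, S., 2010. Strategic experimentation with Poisson bandits. Theor. Econ. 5 (2), 275–311.

Keller, G., Rady, S., Cripps, M., 2005. Strategic experimentation with exponential bandits. Econometrica 73 (1), 39–68.

Pratt, J.W., 1964. Risk aversion in the small and in the large. Econometrica 32 (1–2), 122–136.
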